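# A critical fragment length for the covariance of randomly shifted curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fragments of curves reveal their covariance function only on a band \(|s-t|\le\delta\). If the curves are random shifts and dilations of an analytic template, every band is known to determine the covariance. We study other templates, namely almost every Matérn-type Gaussian perturbation of any continuous function. Suppose that each curve is a finite linear combination of shifted templates, and that the shifts are independent of the amplitudes and have a density bounded below on their range, a product of intervals. Then a proper band determines the covariance if \(\delta\) exceeds the total length of those intervals, and does not if \(\delta\) is smaller. If a template is both shifted and dilated, with a joint density bounded below on a rectangle, no proper band suffices. Above the critical length, and for perturbations of smooth templates, an \(L_2\) error \(\eta\) on the band leads to a worst-case error \(\eta\exp\{\Theta(\sqrt{\log(1/\eta)})\}\) on the whole domain. For the analytic logistic template, by contrast, a power of \(\eta\) is lost.

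**Keywords:** covariance completion, identification, incomplete functional data, phase variation, shape invariant model.

## 1 Introduction

We study the recovery of the covariance function \(K\) of a random curve \(X\) on \(\mathcal I=[0,1]\) when each copy of \(X\) is seen only on a short interval. Such data provide an estimator of \(K\) on a band \(\mathcal S\) around the diagonal of \(\mathcal S_0=\mathcal I\times\mathcal I\). The remaining values have to be extrapolated.

Descary and Panaretos (2019) justified this extrapolation through analyticity and finite rank. Delaigle, Hall, Huang and Kneip (2021) showed that it suffices for the curve to be linearly predictable from one subinterval to the next. Among their examples is the shape invariant model (see also Lawton et al., 1972)
\[
X(t)=\zeta_1\,g(\zeta_2t+\zeta_3), \tag{1.1}
\]
where the template \(g\) is real analytic. There, every band identifies \(K\). Their estimator is consistent in this infinite rank example, but they obtained no rate for it.

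Later work has gone in two directions. Lin et al. (2021) and Lin and Wang (2022) derived rates within prescribed families of covariances. Waghmare and Panaretos (2022, 2023) described the set of all completions. When \(\mathcal S\) is a finite union of squares, they proved that uniqueness is equivalent to the vanishing of certain Schur complements, and they estimated a canonical completion by solving inverse problems. These results do not say whether the Schur complements vanish in (1.1) when \(g\) is not analytic.

We ask how long the fragments must be for a typical non-analytic template. One might expect that no length short of the whole interval will do. We show that the answer is instead governed by the amount of phase variation. Under the conditions of section 2, random shifts lead to a critical length, equal to the range of the shift, and the ranges add up if there are several components. Shifts and dilations together destroy identifiability from every proper band. Neither conclusion depends on the order of differentiability of the perturbation.

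Above the critical length, roughness even helps. For rough perturbations of smooth templates, the estimator of Delaigle et al. keeps the rate of its pilot up to a factor \(n^{o(1)}\), although \(K\) has infinite rank. For the logistic template, the extrapolation error can be larger than the pilot error by a power.

Critical lengths are classical for stationary processes with a discrete spectrum, where prediction reduces to completeness of exponentials (Beurling and Malliavin, 1967). Our curves are not stationary, and the proofs rest instead on truncated random convolutions. These are continuous relatives of the rectangular Toeplitz matrices studied by Onatski and Kargin (2024).

Section 2 gives the model and the estimator. Section 3 treats identifiability and section 4 treats rates. All proofs are in the appendix.

## 2 Model and methodology

### 2.1 Model and data

Throughout, \(\mathcal S=\{(s,t)\in\mathcal S_0:|s-t|\le\delta\}\) with \(0<\delta<1\). We write \(\|\cdot\|_A\) for the \(L_2\) norm on a set \(A\), and \(\langle x\rangle=e+|x|\). Our main model is
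\[
X(t)=\sum_{j=1}^kA_j\,g_j(t-\tau_j),\qquad E A_j^2<\infty,\quad \tau_j\in U_j, \tag{2.1}
\]
where the \(g_j\) are continuous and the \(U_j\) are compact intervals of positive length. For \(k=1\) this is (1.1) without dilation. Put
\[
\ell=|U_1|+\dots+|U_k|.
\]
Our positive results allow any joint law of the amplitudes and shifts. The negative results require the shifts to fill their ranges:
\[
\begin{gathered}
(\tau_1,\dots,\tau_k)\text{ is independent of }(A_1,\dots,A_k)\text{ and has a density}\\
\text{bounded away from zero on }U_1\times\dots\times U_k,\text{ and }EA_j^2>0\text{ for all }j.
\end{gathered}\tag{2.2}
\]

To define a typical template, let \(G_1,\dots,G_k\) be independent, centred, continuous, stationary Gaussian processes. Write their covariances as \((2\pi)^{-1}\int e^{ixt}\omega_j(x)\,dx\). We assume that, for some \(\beta>1/2\),
\[
g_j=g_j^0+G_j,\qquad c\langle x\rangle^{-2\beta}\le\omega_j(x)\le C\langle x\rangle^{-2\beta}, \tag{2.3}
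\]
where the \(g_j^0\) are arbitrary continuous functions. This covers Matérn perturbations of any smoothness and arbitrarily small variance. The Ornstein–Uhlenbeck process has \(\beta=1\).

The templates are drawn once and shared by all subjects. Thus \(K\) is the covariance of \(X\) for fixed \(g=(g_1,\dots,g_k)\), and "almost every \(g\)" refers to (2.3). For rates we also assume that
\[
\text{each }g_j^0\text{ belongs locally to the Sobolev space }H^\beta. \tag{2.4}
\]

### 2.2 Method for estimating the covariance

Let \(\hat K\) be a pilot estimator on \(\mathcal S\), and let \(\psi_1,\psi_2,\dots\) span a dense subspace of \(C(\mathcal I)\). Put
\[
\|M\|_*^2=\|M\|_{\mathcal S}^2+\int_{\mathcal I}M(t,t)^2\,dt .
\]
The estimator \(\tilde K_p\) of Delaigle et al. minimises \(\|\hat K-M\|_*\) over the kernels \(M(s,t)=\sum_{i,j\le p}a_{ij}\psi_i(s)\psi_j(t)\) with \((a_{ij})\) positive semidefinite. It makes no use of (2.1).

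Let \(a_p\) be the infimum of \(\|K-M\|_*\) over the same kernels. By Mercer's theorem, \(a_p\to0\).

## 3 Identifiability

### 3.1 Basic setup

Following Delaigle et al., we call \(K\) *identifiable* if no other continuous covariance function agrees with it on \(\mathcal S\). To quantify this property, define
\[
w(\eta)=\sup\big\{\|L-K\|_{\mathcal S_0}:\ L\text{ a continuous covariance},\ \|L-K\|_{\mathcal S}\le\eta\big\}.
\]
Then \(K\) is identifiable exactly when \(w(0)=0\).

The competitor \(L\) need not come from a template model. Our negative results therefore concern extrapolation of the covariance. They do not apply to methods that assume (2.1) and align individual fragments.

### 3.2 Main identifiability results

**Theorem 1.** *Assume (2.1) and (2.3). For almost every \(g\):*

*a) if \(\delta>\ell\), then \(K\) is identifiable, whatever the joint law of the amplitudes and shifts;*

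*b) if \(\delta<\ell\) and (2.2) holds, then \(K\) is not identifiable.*

To interpret the threshold, note that superpositions of the curves have the form \(\sum_jh_j*g_j\), with \(h_j\) supported on \(U_j\). The question is whether such a function can vanish on a window of length \(\delta\) without vanishing on either side. At any given resolution, the number of unknowns is proportional to \(\ell\) and the number of equations to \(\delta\). The theorem says that this count gives the right answer for almost every template, although it fails for analytic ones. We do not settle the boundary case \(\delta=\ell\).

With two phase parameters, the unknowns always outnumber the equations.

**Theorem 2.** *Assume (1.1), with \(g\) as in (2.3) and \(0<E\zeta_1^2<\infty\). Let \((\zeta_2,\zeta_3)\) be bounded and independent of \(\zeta_1\), with a density bounded away from zero on some rectangle in \((0,\infty)\times\mathbb R\).*

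*For almost every \(g\), and any two disjoint nonempty open intervals \(J,J'\subset\mathcal I\), there is a continuous covariance \(L\ne K\) that equals \(K\) outside \((J\times J')\cup(J'\times J)\). In particular, \(K\) is not identifiable for any \(\delta<1\).*

Thus the identifiability of (1.1) for analytic \(g\) is lost under arbitrarily small perturbations with any prescribed finite number of derivatives. Since \(g^0\) is arbitrary, both theorems hold for a prevalent set of continuous templates in the sense of Hunt et al. (1992).

## 4 Theoretical properties of the estimator

Above the critical length we can determine the order of \(\log\{w(\eta)/\eta\}\).

**Theorem 3.** *Assume (2.1), (2.3), (2.4) and \(\delta>\ell\). There are nonrandom constants \(c,C>0\) such that, for almost every \(g\) and all sufficiently small \(\eta>0\):*

*a) \(w(\eta)\le\eta\exp\{C\sqrt{\log(1/\eta)}\}\);*

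*b) if (2.2) holds, then \(w(\eta)\ge\eta\exp\{c\sqrt{\log(1/\eta)}\}\).*

How small \(\eta\) must be depends on \(g\) and on the law of the amplitudes and shifts.

The definition of \(\tilde K_p\) gives \(\|\tilde K_p-K\|_*\le2\|\hat K-K\|_*+a_p\). Since \(\tilde K_p\) is a covariance, part a) has the following consequence.

**Corollary 1.** *Under the conditions of Theorem 3a, the following holds for almost every \(g\). If \(\|\hat K-K\|_*=O_P(n^{-\kappa/2})\) for some \(\kappa>0\), and \(p=p(n)\) is so large that \(a_p=O(n^{-\kappa/2})\), then, for some constant \(C\),*
\[
\|\tilde K_p-K\|_{\mathcal S_0}=O_P\big\{n^{-\kappa/2}\exp(C\sqrt{\log n})\big\}.
\]

For example, take \(n\) noise-free fragments with bounded fourth moments. Suppose that the observation intervals are independent of the curves and cover each pair in \(\mathcal S\) with probability bounded away from zero. The empirical covariance then has \(\kappa=1\) (Delaigle et al., 2021, section 4), so the whole of \(K\) is estimated at the rate \(n^{-1/2+o(1)}\). No upper bound on \(p\) is needed.

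An analytic template can behave much worse.

**Proposition 1.** *Assume (2.1) and (2.2), with \(k=1\) and \(g(t)=1/(1+e^{-t})\). For every \(\delta<1\) there is \(c>0\) such that \(w(\eta)\ge\eta^{1-c}\) for all small \(\eta\).*

When \(\delta>\ell\), adding a small Ornstein–Uhlenbeck path to this template almost surely improves \(w(\eta)\) to \(\eta^{1-o(1)}\). When \(\delta<\ell\), the same perturbation destroys identifiability.

## Appendix: Proofs

We use \(\hat h(x)=\int h(t)e^{-ixt}dt\) and \(d_\lambda(x)=\big||x|-\lambda\big|\). Functions on intervals are real and are extended by zero. For \(h=(h_1,\dots,h_k)\) we put \(|\hat h|^2=\sum_j|\hat h_j|^2\).

Constants \(c,C\) may change from line to line, but never depend on \(\lambda\), \(N\) or \(\eta\). Under (2.4), the Cameron–Martin theorem shows that \(g\) and \(G\) have equivalent laws on compact intervals. In the proof of Theorem 3 we may therefore take \(g^0=0\).

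### A.1 Localisation in frequency

A *weight* is a bounded, even, positive function \(m\) such that \(m(x)\le C\exp(|x-y|^{1/2})\,m(y)\). Write \(\|h\|_m^2=\int|\hat h|^2m^2\).

For \(0<\gamma\le1\), choose an even probability density \(\rho\) on \([-\gamma,\gamma]\) with
\[
0\le\hat\rho(x)\le C\exp(-|x|^{3/4}).
\]
The convolution square of a Gevrey bump function will do. For \(\lambda=0,1,2,\dots\) put \(\rho_\lambda(t)=2\rho(t)\cos\lambda t\). Then \(\sum_\lambda\hat\rho_\lambda^2\) is bounded, and \(\hat\rho_\lambda\ge1/2\) where \(d_\lambda\le1\).

Fix compact intervals \(V_1,\dots,V_k\). Let \(V_j^+\) be \(V_j\) enlarged by \(\gamma\) at each end, and let \(v_j=|V_j^+|\). For \(R>0\) define
\[
\mathcal H_\lambda=\Big\{u\in\bigoplus_jL_2(V_j^+):\ \|u\|=1,\ \ |\hat u|^2\le R\exp(-d_\lambda^{2/3})\Big\}.
\]
The first lemma uses a division into good and bad pieces, in the manner of Kovrijkine (2001).

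**Lemma 1.** *For each weight \(m\) there are \(R\) and \(C\) such that every \(h\in\bigoplus_jL_2(V_j)\) satisfies*
\[
\|h\|_m^2\le C\sum_{\lambda\text{ good}}m(\lambda)^2\|h*\rho_\lambda\|^2 .
\]
*Here \(\lambda\) is good if \(h*\rho_\lambda\) is a multiple of an element of \(\mathcal H_\lambda\).*

*Proof.* The sum over all \(\lambda\) is at least \(c\|h\|_m^2\). Let \(\chi\) be the convolution of \(\rho\) with the indicator of a large interval, so that \(h=\chi h\). By Cauchy–Schwarz,
\[
|\hat h(x)|^2\le C\int|\hat h(y)|^2\exp(-|x-y|^{3/4})\,dy .
\]
Since \(d_\lambda(y)^{3/4}\le d_\lambda(x)^{3/4}+|x-y|^{3/4}\), it follows that
\[
s_\lambda:=\sup_x|\hat h(x)|^2\hat\rho_\lambda(x)^2\exp\{d_\lambda(x)^{2/3}\}\le C\int|\hat h|^2\exp(-d_\lambda^{3/4}).
\]
Hence \(\sum_\lambda m(\lambda)^2s_\lambda\le C\|h\|_m^2\). If \(\lambda\) is not good, then \(\|h*\rho_\lambda\|^2\le s_\lambda/R\). For large \(R\), such indices contribute at most half of the full sum. ∎

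For large \(N\), put \(\epsilon=e^{-N}\), \(W=(6N)^{3/2}\), and
\[
F_u=\log(1+|\hat u|^2/\epsilon^2),\qquad \Phi(u)=\frac1{4\pi}\int_{\mathbb R}F_u .
\]
On \(\mathcal H_\lambda\) we have \(F_u\le CN\) and \(\int_{d_\lambda>W}F_u\le1\). In particular, \(\Phi(u)\le CN^{5/2}\).

**Lemma 2.** *Let \(v>\sum_jv_j\). There is \(c_0>0\), independent of \(R\), such that for \(N\ge N_0(R)\) and all \(\lambda\):*

*i) \(\Phi(u)\ge c_0N^2\) on \(\mathcal H_\lambda\);*

*ii) \(\mathcal H_\lambda\) contains a finite \(N\epsilon\)-net \(\mathcal N\) with \(\sum_{u\in\mathcal N}e^{-v\Phi(u)}\le\langle\lambda\rangle^k\exp(CW\log W)\).*

*Proof.* i) For some \(j\), the maximum \(\mu=|\hat u_j(x_0)|\) of \(|\hat u_j|\) is at least \(c(R)\). Translate \(V_j^+\) to \([0,v_j]\), and set \(H(z)=\hat u_j(x_0+z)/\mu\). Then \(|H|\le1\) in the lower half-plane.

Bernstein's inequality gives \(|H^{(n)}(0)|\le v_j^n\), so \(|H(-iy)|\ge1/2\) for \(y=1/(3v_j)\). By the Poisson–Jensen inequality, the real set \(\{|H|\le e^{-N/2}\}\) has probability at most \((2\log2)/N\) under the Cauchy law of scale \(y\). Its complement therefore has Lebesgue measure at least \(cN\), with \(c\) depending only on \(v_j\). On that complement, \(F_u(x_0+\cdot)\ge\log(\mu^2e^N)\ge N/2\).

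ii) Choose \(\theta>1\) with \(\theta^2\sum_jv_j\le v\). Fix \(j\), and let \([q_-,q_+]=[2\pi/(\theta v_j),2\pi/v_j]\). We have
\[
\int_{q_-}^{q_+}\sum_{n\ge1}F_u(nq)\frac{dq}q\le\int_{q_-}^\infty F_u(x)\Big(\frac1{q_-}-\frac1{q_+}+\frac1x\Big)dx .
\]
The term with \(1/x\) is \(O(N\log W)\). Since \(1-1/\theta\le\log\theta\) and \(F_u\) is even, some \(q^*\in[q_-,q_+]\) satisfies
\[
\sum_{n\ge0}F_u(nq^*)\le\theta v_j\Phi(u)+CW. \tag{A.1}
\]

Round \(q^*\) to a point \(q_j\) of a fixed grid in \([q_-,q_+]\) of mesh \(\epsilon/\langle\lambda\rangle\). There are at most \(CW\) integers \(n\ge0\) with \(d_\lambda(nq_j)\le W\). For each of them, let \(z_{jn}\in\mathbb Z+i\mathbb Z\) be nearest to \(\hat u_j(nq_j)/\epsilon\). Call the collection of all \(q_j\) and \(z_{jn}\) the *code* of \(u\), and let \(\mathcal N\) contain one element for each code that occurs.

Apply Parseval's identity on an interval of length \(2\pi/q_j\ge v_j\), using \(\hat u_j(-x)=\overline{\hat u_j(x)}\). It shows that two elements with the same code are within \(C\sqrt W\epsilon\le N\epsilon\) of each other.

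For the coded \(n\) we have \(|nq_j-nq^*|\le CW\epsilon\), and \(|\hat u_j'|\le C\). Thus \(\log(1+|z_{jn}|^2)\le F_u(nq^*)+C\log W\). By (A.1),
\[
e^{-v\Phi(u)}\le e^{CW\log W}\prod_{j,n}(1+|z_{jn}|^2)^{-\theta}.
\]
Since \(\theta>1\), the sum of these products over all codes is at most \((C\langle\lambda\rangle/\epsilon)^kC^W\). ∎

### A.2 A lower bound for truncated convolutions

**Lemma 3.** *Let \(g_{ij}=g_{ij}^0+G_{ij}\), for \(i\le r\) and \(j\le k\), be independent templates as in (2.3). Let \(J_1,\dots,J_r\) be compact intervals with \(\sum_i|J_i|>\sum_j|V_j|\). For \(h\in\bigoplus_jL_2(V_j)\), let \((Th)_i\) be the restriction of \(\sum_jh_j*g_{ij}\) to \(J_i\). Almost surely there is \(c>0\) such that*
\[
\|Th\|\ge c\|h\|_{m_1}\quad\text{for all }h,\qquad m_1(x)=\exp(-2\log^3\langle x\rangle).
\]
*If \(g^0=0\), the same holds with \(m_2(x)=\langle x\rangle^{-\beta}\exp(-b_0\sqrt{\log\langle x\rangle})\), for a nonrandom \(b_0\).*

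*Proof.* We combine a net with small ball probabilities, as is usual for rectangular random matrices (Rudelson and Vershynin, 2009).

Let \(J_i^-\) be \(J_i\) shortened by \(\gamma\) at each end. Choose \(\gamma\) and \(v\) so that
\[
\sum_jv_j<v<v':=\sum_i|J_i^-|.
\]
Define \(T'\) like \(T\), but with the intervals \(V_j^+\) and \(J_i^-\), and put \(\sigma_\lambda=\inf_{u\in\mathcal H_\lambda}\|T'u\|\). We claim that
\[
P\big(\sigma_\lambda<e^{-N}\langle\lambda\rangle^{-\beta}\big)\le\langle\lambda\rangle^ke^{-c_1N^2},\qquad c_1=c_0(v'-v)/2, \tag{A.2}
\]
for \(N\ge N_0(R)\), provided that either \(g^0=0\) or \(N\ge\log^3\langle\lambda\rangle\). Put \(M=\exp(N^{2/5})\), so that \(W\log M=o(N^2)\).

*Step 1: reduction to the net.* Let \(\chi\in C_c^\infty\) equal one on a large interval, and let \(\Gamma_{ij}\) be the Fourier transform of \(\chi G_{ij}\). By (2.3),
\[
E|\Gamma_{ij}(x)|^2+E|\Gamma_{ij}'(x)|^2\le C\langle x\rangle^{-2\beta}.
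\]
Let \(Z_n=\max_{i,j}\sup_{[n,n+1]}\langle x\rangle^\beta|\Gamma_{ij}(x)|\). Bounding the supremum of \(|\Gamma_{ij}|\) by \(|\Gamma_{ij}(n)|+\|\Gamma_{ij}'\|_{[n,n+1]}\), we obtain
\[
P(Z_n>y)\le Ce^{-cy^2},\qquad n\in\mathbb Z. \tag{A.3}
\]
Outside an event of probability \(Ce^{-cN^4}\), we thus have \(Z_n\le N^2\langle d_\lambda(n)\rangle\) for all \(n\). The transform of \(\chi g^0_{ij}\) is bounded, and \(\langle\lambda\rangle\le\exp(N^{1/3})\) if \(g^0\neq0\). In either case,
\[
|\widehat{\chi g_{ij}}|\le M^{1/2}\langle\lambda\rangle^{-\beta}\langle d_\lambda\rangle^{\beta+1}.
\]
Now use Plancherel's identity, splitting the integral at \(d_\lambda=W\). For \(u,u'\in\mathcal H_\lambda\) with \(\|u-u'\|\le N\epsilon\), it gives \(\|T'(u-u')\|\le M\epsilon\langle\lambda\rangle^{-\beta}\).

It therefore suffices to bound the probability that \(\|T'u\|\le y:=2M\epsilon\langle\lambda\rangle^{-\beta}\) for some \(u\in\mathcal N\).

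*Step 2: a fixed \(u\).* The components \((T'u)_i\) are independent and Gaussian. Let \(\Sigma_i\) be their covariance operators. Whatever the means,
\[
P(\|T'u\|\le y)\le e^{1/2}Ee^{-\|T'u\|^2/(2y^2)}\le e^{1/2}\prod_i\det(1+\Sigma_i/y^2)^{-1/2}.
\]
Here \(\Sigma_i\) is the compression to \(J_i^-\) of a Fourier multiplier \(\Omega_i\ge c|\hat u|^2\langle x\rangle^{-2\beta}\). We use the classical inequality of Szegő type
\[
\log\det(1+\Sigma_i/y^2)\ge\frac{|J_i^-|}{2\pi}\int\log(1+\Omega_i/y^2).
\]
To verify it, take an orthonormal eigenbasis \((e_n)\) of \(\Sigma_i\). Apply Jensen's inequality to each density \(|\hat e_n|^2/2\pi\), and sum using \(\sum_n|\hat e_n|^2=|J_i^-|\).

Where \(d_\lambda\le W\) we have \(\Omega_i/y^2\ge|\hat u|^2/(M^3\epsilon^2)\). Consequently,
\[
P(\|T'u\|\le y)\le\exp\{-v'\Phi(u)+CW\log M\}.
\]
Summing over \(\mathcal N\) and using both parts of Lemma 2 proves (A.2).

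*Step 3: all frequencies.* Choose \(b_0\) with \(c_1b_0^2\ge k+2\). This choice does not depend on \(R\), so we may then take \(R\) from Lemma 1 for \(m=m_1\) or \(m=m_2\).

Use (A.2) with \(N=\log^3\langle\lambda\rangle\) or \(N=b_0\sqrt{\log\langle\lambda\rangle}\), respectively. By Borel–Cantelli, almost surely \(\sigma_\lambda\ge m(\lambda)\) for all large \(\lambda\). For each fixed \(\lambda\), letting \(N\to\infty\) shows that \(\sigma_\lambda>0\) almost surely. Hence \(\sigma_\lambda\ge c\,m(\lambda)\) for all \(\lambda\), with a random \(c>0\).

On \(J_i^-\) we have \(\{T'(h*\rho_\lambda)\}_i=\rho_\lambda*(Th)_i\). Lemma 1 now yields
\[
\|h\|_m^2\le C\sum_\lambda\|T'(h*\rho_\lambda)\|^2\le C\|Th\|^2. \qquad ∎
\]

### A.3 Proofs of Theorems 1a and 3a

The next lemma is an \(L_2\) version of the prediction argument of Delaigle et al. We identify kernels with operators, and write \(P_J\) for multiplication by the indicator of \(J\).

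**Lemma 4.** *Let the intervals \(J_1,\dots,J_Q\subset\mathcal I\) cover \(\mathcal I\), with each \(J_i\cup J_{i+1}\) an interval of length at most \(\delta\). Suppose that the operators \(B_i=B_iP_{J_i}\) satisfy \(\|B_i\|\le D\), where \(D\ge1\), and \(E\|X-B_iX\|_{\mathcal I}^2\le\varepsilon^2\).*

*Let \(L\) be a continuous covariance, \(\Delta=L-K\) and \(\nu=\varepsilon^2+D^2\|\Delta\|_{\mathcal S}\). Then, with \(C\) depending only on \(Q\),*
\[
\|\Delta\|_{J_1\times\mathcal I}\le C\nu,\qquad\|\Delta\|_{\mathcal S_0}\le C\nu+D\|\Delta\|_{J_1\times\mathcal I}.
\]

*Proof.* Partition \(\mathcal I\) into sets \(E_i\subset J_i\). Call the operators \(B_{i+1}-B_i\) and \(P_{E_i}(1-B_i)\) *local*. A local operator \(H\) of index \(i\) satisfies \(H=HP_J\) for an interval \(J\supset J_i\) of length at most \(\delta\). Moreover \(\|H\|\le2D\) and \(E\|HX\|^2\le4\varepsilon^2\). In terms of Schatten norms,
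\[
\|HL^{1/2}\|_4^2=\|HLH^*\|_2\le\|HKH^*\|_2+4D^2\|\Delta\|_{\mathcal S}\le4\nu .
\]

The identity
\[
1-B_i=\sum_lP_{E_l}(1-B_l)+\sum_lP_{E_l}(B_l-B_i) \tag{A.4}
\]
writes \(1-B_i\) as a signed sum of at most \(Q^2\) local operators, each multiplied on the left by a projection. Hence \(\|(1-B_i)L^{1/2}\|_4^2\le C\nu\). The same bounds hold with \(K\) in place of \(L\).

For a local \(H\) of index \(i\), write
\[
H\Delta=H\Delta B_i^*+HL(1-B_i)^*-HK(1-B_i)^*.
\]
The first term involves \(\Delta\) only on \(\mathcal S\), and Hölder's inequality applies to the other two. So \(\|H\Delta\|_2\le C\nu\), and (A.4) gives \(\|(1-B_1)\Delta\|_2\le C\nu\).

Finally, \(\Delta=(1-B_1)\Delta+B_1P_{J_1}\Delta\). This gives the second assertion. Multiplying on the right by \(P_{J_1}\) and using symmetry gives the first. ∎

Now let \(\delta>\ell\). Choose intervals \(V_j\) containing \(U_j\) in their interiors, and \(J_i\) as in Lemma 4, with \(|J_i|>\sum_j|V_j|\) for every \(i\). Apply Lemma 3 with \(r=1\) to each \(J_i\), calling the operator \(T_i\), and fix \(g\) outside the null sets.

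Let \(g_j^\Lambda\) be the part of \(\chi g_j\) with frequencies in \([-\Lambda,\Lambda]\). Define \(B_i\) on the range of \(T_i\) by
\[
B_i(T_ih)=\sum_jh_j*g_j^\Lambda\quad\text{on }\mathcal I .
\]
By Lemma 3 this is well defined, with norm at most
\[
D_\Lambda=1+C\max_j\sup_{|x|\le\Lambda}|\widehat{\chi g_j}(x)|/m(x).
\]
Extend \(B_i\) by continuity, and by zero on the orthogonal complement of the range.

Letting \(h\) approach a point mass at \(x\in U_j\) in its \(j\)th component gives \(B_ig_j(\cdot-x)=g_j^\Lambda(\cdot-x)\). So Lemma 4 applies with
\[
\varepsilon_\Lambda=C\max_j\|\chi g_j-g_j^\Lambda\|,
\]
which tends to zero as \(\Lambda\to\infty\).

If \(\Delta=0\) on \(\mathcal S\), the first inequality of Lemma 4 gives \(\Delta=0\) on \(J_1\times\mathcal I\). The second then gives \(\Delta=0\). This proves Theorem 1a.

If \(g^0=0\), then (A.3) implies that almost surely \(|\widehat{\chi g_j}(x)|\le C\langle x\rangle^{-\beta}\sqrt{\log\langle x\rangle}\). With \(m=m_2\) we obtain, for large \(\Lambda\),
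\[
D_\Lambda\le Ce^{(b_0+1)\sqrt{\log\Lambda}},\qquad\varepsilon_\Lambda^2\le C\Lambda^{1-2\beta}\log\Lambda .
\]
Take \(\Lambda=\eta^{-2/(2\beta-1)}\). Lemma 4 gives \(w(\eta)\le CD_\Lambda^3\eta\) for small \(\eta\), which proves Theorem 3a. ∎

### A.4 Proof of Theorem 1b

Let \(t_0=(1-\delta)/2\) and \(J^*=[t_0,1-t_0]\). Put
\[
\operatorname{in}(f)=\|f\|_{J^*},\qquad\operatorname{out}(f)=\min\big(\|f\|_{[0,t_0]},\|f\|_{[1-t_0,1]}\big).
\]
The next construction is an approximate, rank one version of the perturbations in Theorem 6.1 of Waghmare and Panaretos (2022).

**Lemma 5.** *Assume (2.1) and (2.2). Let \(f=\sum_jh_j*g_j\), where \(h_j\in L_2(U_j)\) and \(\int h_j=0\). If \(\operatorname{in}(f)<\operatorname{out}(f)\), then*
\[
w(\eta)\ge c\min\Big\{\eta\,\frac{\operatorname{out}(f)}{\operatorname{in}(f)},\ \frac{\operatorname{out}(f)^2}{\|h\|^2}\Big\},
\]
*with \(c\) independent of \(h\). The first term is omitted if \(\operatorname{in}(f)=0\).*

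*Proof.* For \(\varphi\in L_2(\mathcal I)\), let \(y_j(x)=\int\varphi(t)g_j(t-x)\,dt\). Condition on the amplitudes, and compare the law of the shifts with the uniform law. This gives
\[
\operatorname{var}\Big(\int\varphi X\Big)\ge c\sum_j\min_{a\in\mathbb R}\|y_j-a\|_{U_j}^2\ge c\,\Big(\int\varphi f\Big)^2\Big/\|h\|^2 .
\]
Thus \(K-\alpha f\otimes f\) is a covariance for \(0\le\alpha\le c/\|h\|^2\).

Let \(\vartheta\) be continuous with \(|\vartheta|\le1\), equal to \(1\) on \([0,t_0]\) and to \(-1\) on \([1-t_0,1]\). Put \(\Delta=\vartheta f\otimes\vartheta f-f\otimes f\). Then \(K+\alpha\Delta\) is a covariance.

Let \(b\) be the larger of the two norms defining \(\operatorname{out}(f)\). On \(\mathcal S\), the kernel \(\Delta\) vanishes unless one of its arguments lies in \(J^*\). Therefore
\[
\|\Delta\|_{\mathcal S}\le5b\operatorname{in}(f),\qquad\|\Delta\|_{\mathcal S_0}\ge2b\operatorname{out}(f).
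\]
Take the largest admissible \(\alpha\) with \(5\alpha b\operatorname{in}(f)\le\eta\). ∎

The first display in this proof, together with the injectivity in Lemma 3 for short \(V_j\subset U_j\), also shows that \(K\) almost surely has infinite rank under (2.2) and (2.3).

Now let \(\delta<\ell\). Choose a compact interval \(J\subset\mathcal I\) with \(|J|<\ell\) that contains \(J^*\) in its interior. Let \(T:\bigoplus_jL_2(U_j)\to L_2(J)\) be the map \(h\mapsto\sum_jh_j*g_j\).

The adjoint of \(T\) convolves a function on \(J\) with the \(k\) reflected templates, and restricts the results to the \(U_j\). Lemma 3 applies to it, with one input and \(k\) outputs. Almost surely, therefore, \(\|T^*\varphi\|\ge c\|\varphi\|_{m_1}\).

Let \(\xi\) be a translate of a narrow bump such as \(\rho\), supported in \(J\). Since \(\int|\hat\xi|^2/m_1^2<\infty\), we have \(|\int\varphi\xi|\le C\|T^*\varphi\|\). By the Riesz representation theorem, \(\xi\) lies in the range of \(T\).

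Take \(k+1\) such bumps, with disjoint supports, in each component of \(J\setminus J^*\). On each side, some nonzero combination has a preimage that satisfies the \(k\) conditions \(\int h_j=0\). Adding the two preimages gives \(f\) with \(\operatorname{in}(f)=0<\operatorname{out}(f)\). By Lemma 5, \(w(0)>0\). ∎

### A.5 Proof of Theorem 2

Let \(\mathcal R=[a_-,a_+]\times[b_-,b_+]\) be the rectangle, and put
\[
Y\varphi(a,b)=\int\varphi(t)g(at+b)\,dt .
\]
Use section A.1 with \(k=1\), \(V_1=\mathcal I\), \(m=\langle x\rangle^{-\beta-1}\) and small \(\gamma\). Let \(\mathcal R^-\) be \(\mathcal R\) with its second side shortened by \(a_+\gamma\) at each end.

Fix \(u\in\mathcal H_\lambda\), with \(\lambda\) large. Let \(r=\lceil\sqrt\lambda\rceil\). For \(a\) in the first of \(r\) equal parts of \([a_-,a_+]\), put \(a_i=a+i(a_+-a_-)/r\), \(0\le i<r\). The Gaussian vector \(\{Yu(a_i,b)\}_i\) has covariances
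\[
\frac1{2\pi}\int\hat u(a_ix)\overline{\hat u(a_jx)}\,\omega(x)\,dx .
\]
The diagonal entries are at least \(c\lambda^{-2\beta}\). For \(i\ne j\) and every \(x\), one of \(d_\lambda(a_ix)\) and \(d_\lambda(a_jx)\) exceeds \(c\sqrt\lambda\). The other entries are therefore \(O\{\exp(-c\lambda^{1/3})\}\), and the smallest eigenvalue is at least \(c\lambda^{-2\beta}\).

By the resulting density bound, the vector has norm at most \(C\sqrt r\lambda^{-\beta-1}\) with probability at most \((C/\lambda)^r\). If \(\|Yu\|_{\mathcal R^-}\le2\lambda^{-\beta-1}\), that event occurs for at least half of the pairs \((a,b)\), in measure. Fubini's theorem and Markov's inequality give
\[
P\big(\|Yu\|_{\mathcal R^-}\le2\lambda^{-\beta-1}\big)\le2(C/\lambda)^r .
\]

With \(N=(\beta+3)\log\lambda\), the net of Lemma 2 has at most \(\exp(C\log^{5/2}\lambda)\) elements, because \(\Phi\le CN^{5/2}\). The operator \(Y\) is bounded. By Borel–Cantelli, almost surely \(\|Yu\|_{\mathcal R^-}\ge\lambda^{-\beta-1}\) on \(\mathcal H_\lambda\) for all large \(\lambda\).

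Next, \(Y(\varphi*\rho_\lambda)(a,b)=\int\rho_\lambda(t)Y\varphi(a,b+at)\,dt\). Plancherel's identity in \(b\) gives \(\sum_\lambda\|Y(\varphi*\rho_\lambda)\|_{\mathcal R^-}^2\le C\|Y\varphi\|_{\mathcal R}^2\). Lemma 1 then yields
\[
\|\varphi\|_m^2\le C\|Y\varphi\|_{\mathcal R}^2+C\int|\hat\varphi(x)|^2e^{-|x|^{3/4}}dx,
\]
where the last term accounts for the finitely many remaining \(\lambda\).

For large \(\Lambda\), the range \(|x|>\Lambda\) contributes at most \(\|\varphi\|_m^2/4\) to that term. On \([-\Lambda,\Lambda]\), the function \(\hat\varphi\) has Lipschitz constant at most \(C\|\varphi\|_m\), since \(\varphi\) is supported in \(\mathcal I\). This range thus also contributes at most \(\|\varphi\|_m^2/4\) if \(\hat\varphi\) vanishes on a sufficiently fine finite grid.

It follows that \(\|\varphi\|_m\le C\|Y\varphi\|_{\mathcal R}\) on a closed subspace \(\mathcal F\subset L_2(\mathcal I)\) of finite codimension. By duality, every \(\xi\in C_c^\infty(0,1)\) belongs to \(\operatorname{range}(Y^*)+\mathcal F^\perp\).

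Since \(\mathcal F^\perp\) is finite dimensional, there are nonzero \(\xi\in C_c^\infty(J)\) and \(\xi'\in C_c^\infty(J')\) of the form \(Y^*h\) with \(\int_{\mathcal R}h=0\). As in Lemma 5, \(K-\alpha(\xi-\xi')\otimes(\xi-\xi')\) is a covariance for small \(\alpha>0\). Adding \(\alpha(\xi+\xi')\otimes(\xi+\xi')\) gives the required covariance
\[
L=K+2\alpha(\xi\otimes\xi'+\xi'\otimes\xi). \qquad ∎
\]

### A.6 Proof of Theorem 3b

We search through many independent frequency bands for one in which the template is unusually weak on \(J^*\). Onatski and Kargin (2024) used a search of this kind for Toeplitz matrices.

Only \(G=G_1\) is needed. After a translation, we may assume that \([-\gamma,\gamma]\subset U_1\), with \(\gamma<t_0/4\). For a large integer \(N\), put \(\epsilon=e^{-N}\), \(r=3N\) and \(W_1=er/\gamma\). Let \(\varrho_r\) be the density of a sum of \(r\) independent uniform variables on \([-\gamma/r,\gamma/r]\). Then
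\[
|\hat\varrho_r(x)|\le\min\{1,e^{-r}(W_1/|x|)^r\}.
\]

For \(\lambda\ge W_1\), set \(h_\lambda(t)=\lambda^\beta\varrho_r(t)\sin\lambda t\) and \(f_\lambda=h_\lambda*G\). We have \(\int h_\lambda=0\) and \(\|h_\lambda\|^2\le CN\lambda^{2\beta}\).

Use the spectral representation of \(G\) to write \(f_\lambda=f_\lambda^{(1)}+f_\lambda^{(2)}\), where \(f_\lambda^{(1)}\) carries the frequencies with \(d_\lambda\le W_1\). By (2.3),
\[
E\|f_\lambda\|_{\mathcal I}^2\le N^C,\qquad E\|f_\lambda^{(2)}\|_{\mathcal I}^2\le N^C\epsilon^6 .
\]
Gaussian concentration gives
\[
P\big(\|f_\lambda^{(2)}\|_{\mathcal I}>\epsilon\big)\le\exp(-e^N). \tag{A.5}
\]

*The inside is sometimes small.* Expand \(e^{i(x-\lambda)t}\) to order \(\lceil e^2W_1\rceil\). For \(|x-\lambda|\le W_1\) and \(t\in\mathcal I\), the remainder is at most \(\epsilon^3\). So \(f_\lambda\) is within \(N^C\epsilon^3\), in root mean square, of a fixed space of dimension \(CN\).

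In its Karhunen–Loève expansion on \(J^*\), the first \(CN\) variances are thus at most \(N^C\), and the others sum to at most \(N^C\epsilon^6\). By independence of the coefficients,
\[
P\{\operatorname{in}(f_\lambda)\le\epsilon\}\ge\tfrac12(\epsilon N^{-C})^{CN}\ge e^{-C_1N^2}.
\]

*The outside is then rarely small.* Let \(\chi_0\in C_c^\infty\) equal one on \([-\gamma,2\gamma]\) and vanish on \([3\gamma,\infty)\). The function \(\xi(t)=\lambda^{-\beta}\chi_0(t)\cos\lambda t\) has bounded Cameron–Martin norm. Hence \(G=G'+Z\xi\), where \(Z\) is normal with variance at least \(c\) and is independent of the process \(G'\).

The restriction of \(f_\lambda\) to \(J^*\) depends only on \(G'\). On \([0,\gamma]\), the coefficient of \(Z\) in \(f_\lambda\) is \(\frac12\{1-\hat\varrho_r(2\lambda)\}\sin\lambda t\), whose norm is at least \(c\). Therefore
\[
P\big(\|f_\lambda\|_{[0,t_0]}\le3\sqrt\epsilon\mid G'\big)\le C\sqrt\epsilon .
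\]
The same argument applies at the right end of \(\mathcal I\). With (A.5), we deduce that
\[
P\big\{\operatorname{in}(f_\lambda^{(1)})\le2\epsilon,\ \operatorname{out}(f_\lambda^{(1)})\ge2\sqrt\epsilon\big\}\ge\tfrac14e^{-C_1N^2}.
\]

*Choice of \(\lambda\).* These events are independent as \(\lambda\) runs over the positive multiples of \(3W_1\) below \(e^{2C_1N^2}\). By (A.5) and Borel–Cantelli, almost surely for every large \(N\) one such \(\lambda\) has \(\operatorname{in}(f_\lambda)\le3\epsilon\) and \(\operatorname{out}(f_\lambda)\ge\sqrt\epsilon\). Lemma 5 gives
\[
w(\eta)\ge c\min\big(\eta e^{N/2},e^{-C_2N^2}\big).
\]
Taking \(N=\lfloor\{\log(1/\eta)/(2C_2)\}^{1/2}\rfloor\) completes the proof. ∎

### A.7 Proof of Proposition 1

Translate \(g\) so that \([-\gamma,\gamma]\subset U_1\), with \(\gamma<t_0/4\). Since \(g'=g(1-g)\), we have
\[
g^{j+1}=\mathcal D_jg,\qquad \mathcal D_j=\prod_{i=1}^j\Big(1-\frac1i\frac d{dt}\Big).
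\]
Write \([g(t_0-\gamma),g(1-t_0+\gamma)]=[y_0-y_1,y_0+y_1]\). For even \(r\), let
\[
P(y)=y(1-y)(y-y_0)^r=\sum_{j=0}^{r+1}c_jy^{j+1},\qquad h=\sum_jc_j\mathcal D_j\varrho_{r+2}.
\]
Then \(\int h=P(1)=0\) and \(f=h*g=\varrho_{r+2}*P(g)\).

We have \(\sum_j|c_j|\le2^{r+1}\), and \(\|\varrho_{r+2}^{(i)}\|\le(Cr)^{i+1}\) for \(i\le r+1\). It follows that
\[
\|h\|\le2^{r+1}Cr\prod_{i\le r+1}(1+Cr/i)\le C_3^r .
\]

By construction \(\operatorname{in}(f)\le y_1^r\). On \([-\gamma,2\gamma]\) and \([1-2\gamma,1+\gamma]\) we have \(|g-y_0|\ge y_2\) for some \(y_2>y_1\). Since \(P(g)\ge0\), this gives \(\operatorname{out}(f)\ge cy_2^r\).

For large even \(r\), Lemma 5 yields \(w(\eta)\ge c\min\{\eta(y_2/y_1)^r,C_4^{-r}\}\), with \(C_4>1\). The result follows on taking \(r\) to be the largest even integer below \(\log(1/\eta)/(2\log C_4)\). ∎
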